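# The Price of Not Knowing Who Drifts: Minimax Adaptive Windows in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A server tracks the minimizer of a weighted objective whose $M$ clients drift at different speeds. Dorn et al. (2026) size a separate data window for each client from its drift bound. Such bounds are rarely available. We determine the minimax tracking error without them, for every drift profile and horizon $T$, up to logarithmic factors and explicit optimization and timing remainders.

The answer is the known-drift balance between bias and variance plus one new charge. Among clients of comparable noise, each client whose window is shorter than the common default costs

$$
w_m\sigma_m/\sqrt{\lambda_mT},
$$

where $w_m$, $\sigma_m$ and $\lambda_m$ are its weight, noise and arrival rate. One algorithm attains this rate for all profiles, in any dimension, assuming only pointwise second moments of the gradient noise. The lower bound holds even if the learner knows all the drift values and lacks only their assignment to clients. The worst-case price of adaptation is a factor $M^{1/8}$.

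A polynomial-time version attains the known-drift bound up to a constant, plus horizon terms that decay as $T^{-1/5}$. When at most $\sqrt M$ clients drift, at a common speed, this slower decay is unavoidable under the bipartite planted clique conjecture.

## 1 Introduction

In a network of sensors or clinics, some data sources change within hours and others hardly change at all. A learner who knows which are which can keep long histories at the stable sources and short ones elsewhere. A learner who does not know must find out from the same data. Drift accumulates across clients faster than noise does, so many clients can move the shared objective substantially while each of them looks stationary.

**The problem.** We use the model of Dorn et al. (2026). Client $m$ has weight $w_m$, arrival rate $\lambda_m$, gradient noise $\sigma_m$ and drift bound $\gamma_m$. Put $a_m=w_m\gamma_m$ and $b_m=w_m^2\sigma_m^2/\lambda_m$. The server reports a causal trajectory in a domain of diameter $D$ and pays its time-averaged suboptimality for the current objective. We ask for the smallest achievable error when the $\gamma_m$ are unknown.

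**What is known, and what is missing.** With known drift, Dorn et al. attain the order $D(\mathcal H_\gamma+\Xi/\sqrt T)$, where

$$
\mathcal H_\gamma=\Big(\sum_m\sqrt{a_mb_m}\Big)^{2/3},\qquad \Xi^2=\sum_m b_m .
$$

For unknown drift they aggregate one expert per window vector. This needs a loss of bounded oscillation, and a full grid has exponentially many experts. They leave efficient selection open. Their lower bounds give the drift vector to the learner, and so do not show whether adaptation has a cost.

**Contributions.**

1. **A charge for each personal window.** One algorithm, with no drift input and no bounded-loss assumption, competes with every window vector at a charge of $\sqrt{b_m/T}$ per personal window (Theorem 4.1).
2. **A matching lower bound for every profile.** The charge is necessary (Theorem 5.1). The ratio between the adaptive and known-drift rates is at most $M^{1/8}$ up to logarithms, and this exponent is attained (Corollary 5.2).
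3. **Polynomial-time selection and its limit.** An efficient rule attains a constant multiple of $D\mathcal H_\gamma$ plus horizon terms (Theorem 6.1). Its $T^{-1/5}$ term is optimal on sparse profiles under bipartite planted clique (Theorem 6.2).

Table 1 gives the simplest case.

| Learner | Tracking error |
|---|---|
| Knows who drifts (Dorn et al.) | $s^{2/3}+\sqrt{M/T}$ |
| Does not know | $s^{2/3}+\sqrt{M/T}+\min\{sT^{-1/2},(sM)^{1/3}\}$ |
| Does not know, polynomial time, $s\le\sqrt M$ | $s^{2/3}+\sqrt{M/T}+sT^{-1/5}$ |

*Table 1. Optimal orders when $D=1$, all $b_m=1$, $s$ clients have $a_m=1$, and the rest are stationary. Subpolynomial factors are omitted. Only the lower bound in the last row is conditional.*

## 2 Related work

**Drift and adaptation.** Besbes, Gur and Zeevi (2015) established the cube-root tracking rate for one stream. Mazzetto and Upfal (2023) and Huang and Wang (2023) select one window without knowing the drift, in the spirit of Lepski (1991). They lose at most logarithmic factors and rely on uniform concentration. Ganguly and Aggarwal (2024) adapt to aggregate drift in federated learning. We must choose $M$ windows jointly, and our noise assumptions hold only at fixed query points.

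**Linear functionals.** Adaptive estimation of a linear functional can have a polynomial price (Cai and Low, 2005). The closest statistical work is that of Collier and Dalalyan (2019), who estimate the sum of the means of $M$ Gaussian vectors when only $s$ means are nonzero. They give an exponential-time subset search, a less accurate efficient thresholding rule, and a comparison with the plain sum. Our tests are sequential descendants of these procedures. Their lower bound is tight for $s\lesssim\sqrt M$, whereas our statistical price arises for larger $s$. They also ask whether their computational gap is necessary. Theorem 6.2 answers the tracking counterpart of that question.

**Tools.** The solver is accelerated stochastic approximation (Lan, 2012) in the reset form of Dorn et al., whose triangular drift paths we also use. Our reuse of test data is inspired by adaptive data analysis (Dwork et al., 2015), and our randomized thresholds by the exponential mechanism (McSherry and Talwar, 2007). The efficient rule is a step-up procedure in the style of Benjamini and Hochberg (1995). The reduction uses the Gaussianization, cloning and rotation steps of Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018).

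## 3 Setting

**Objective.** Let $\mathcal X\subset\mathbb R^d$ be compact and convex with diameter $D>0$. The target is $F^t=\sum_mw_mf_m^t$, where $f_m^t(x)=\mathbb E_{\xi\sim\mathcal D_m^t}\ell(x;\xi)$ and the positive weights sum to one. Each $F^t$ is convex and $L$-smooth, with $\|\nabla F^t\|\le G$ on $\mathcal X$. The laws $\mathcal D_m^t$ are fixed in advance.

**Samples.** Arrival times are deterministic. Every interval $(t,t+h]$ with $h\ge2/\lambda_m$ contains between $\lambda_mh/2$ and $2\lambda_mh$ arrivals of client $m$. Samples are independent, and one arriving at time $t$ has law $\mathcal D_m^t$. For each fixed $x$,

$$
\mathbb E\nabla\ell(x;\xi)=\nabla f_m^t(x),\qquad \mathbb E\|\nabla\ell(x;\xi)-\nabla f_m^t(x)\|^2\le\sigma_m^2,\qquad\sigma_m>0 .
$$

**Unknown clientwise drift.** For all $x,t,t'$ we assume $\|\nabla f_m^t(x)-\nabla f_m^{t'}(x)\|\le\gamma_m|t-t'|$. Write $\bar\gamma=\sum_ma_m$. The learner knows $T$ and every parameter except $(\gamma_m)$.

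**Communication and loss.** A synchronization takes time $\tau$, and messages and storage are unrestricted. The risk of a causal trajectory is

$$
\mathrm{AvgErr}_T=\frac1T\int_0^T\mathbb E\big[F^t(x_t)-\min_{\mathcal X}F^t\big]\,dt .
$$

**Two tracking quantities.** Partition the clients into *noise classes* $\mathcal C_1,\dots,\mathcal C_Q$, within which the $b_m$ differ by at most a factor of two. One can take $Q\le1+\log_2(b_{\max}/b_{\min})$. Put $\Xi_c^2=\sum_{m\in\mathcal C_c}b_m$.

A *memory plan* gives each class a default length $\bar h_c\in(0,T]$ and each $m\in\mathcal C_c$ a length $h_m\in(0,\bar h_c]$. Let $P$ be the set of clients with a *personal* window, meaning $h_m<\bar h_c$. With infima over plans, define

$$
\mathcal B(h)=\sum_ma_mh_m+\Big(\sum_m\frac{b_m}{h_m}\Big)^{1/2},\qquad
\mathcal O_T=\inf\mathcal B(h),\qquad
\mathcal A_T=\inf\Big\{\mathcal B(h)+\sum_{m\in P}\sqrt{\frac{b_m}T}\Big\}.
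$$

The quantity $\mathcal O_T$ is the known-drift rate. Indeed, Cauchy–Schwarz and the choice $h_m=\min\{T,\sqrt{b_m/(a_m\mathcal H_\gamma)}\}$ give

$$
\max\{\mathcal H_\gamma,\Xi/\sqrt T\}\le\mathcal O_T\le2\mathcal H_\gamma+\Xi/\sqrt T. \tag{1}
$$

We show that $\mathcal A_T$ is the adaptive rate. Throughout, $C$ denotes a universal constant that may change between occurrences.

## 4 Client-specific memory without drift bounds

Every client starts with the longest available window. Tests then withdraw permission to use long windows, either from selected clients or from a whole noise class.

### 4.1 Streams, tests, and reset solves

**Streams.** Fix integers $K\ge1$ and $R\ge2$. Put

$$
\Delta=T/R,\qquad\Lambda=\lceil\log(MKR)\rceil,\qquad r=24\Lambda+1,\qquad J=\lfloor\log_2R\rfloor,
$$

and assume

$$
\Delta\ge\max\{K\tau,\ (4K+900\Lambda^2)/\lambda_{\min}\}. \tag{2}
$$

In each stride $((n-1)\Delta,n\Delta]$, client $m$ splits its samples by timestamp order. It gives $\lfloor\lambda_m\Delta/(4K)\rfloor$ samples to each of $K$ *training streams* and $\lfloor\lambda_m\Delta/(24rJ)\rfloor$ to each of $6rJ$ *test streams*. By (2), each floor is at least half of its argument.

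Solve $n\in[R]$ starts at time $n\Delta$. For $2^j\le n$, its level-$j$ window is

$$
W_j(n)=((p-1)2^j\Delta,\ p2^j\Delta],\qquad p=\lfloor n/2^j\rfloor .
$$

**Items.** An *item* $e=(m,j)\in\mathcal E:=[M]\times[J]$ is the permission for client $m$ to double its window from level $j-1$ to level $j$. The closure $\operatorname{cl}U$ of a set of items contains $(m,j')$ whenever $(m,j)\in U$ and $j\le j'\le J$. A *group* is a set $\mathcal G=\mathcal C_c\times\{j\}$. Define

$$
v_e=\frac{b_m}{2^j\Delta},\qquad \nu=144\,rJ\max_{e\in\mathcal G}v_e,\qquad\Gamma=10\sqrt{R2^j\nu}.
$$

The numbers $\nu$ and $\Gamma$ always refer to the group under discussion. For any item weights, such as $v_e$, we write $v(U)=\sum_{e\in U}v_e$.

Each item has $3r$ *copies* of a test statistic, and each copy owns two test streams of the client. The value $Y_e^i(n,y)$ is $w_m$ times the difference of two mean gradients at $y$: that of the first stream over $W_{j-1}(n)$, minus that of the second over $W_j(n)$. It is zero for $n<2^j$.

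In round $k$ we abbreviate $Y_e^i(l)=Y_e^i(l,y(l,k))$, where $y(l,k)$ is the $k$th query of solve $l$. We also write

$$
\langle Y,Y'\rangle_n=\frac1R\sum_{l\le n}\langle Y(l),Y'(l)\rangle,\qquad\|Y\|_n^2=\langle Y,Y\rangle_n .
$$

**Algorithm 1.** The set of revoked items at solve $n$ and round $k$ is $A(n,k)$, which is empty if $n=0$ or $k=0$. Fix $x_\circ\in\mathcal X$. Solve $n$ resets $x^0=z^0=x_\circ$ and performs the following steps for $k=1,\dots,K$, with $\theta_k=2/(k+1)$.

1. **Query.** Put $y(n,k)=(1-\theta_k)x^{k-1}+\theta_kz^{k-1}$. Clients return mean gradients at this point, at all levels, for training stream $k$ and for the test streams.
2. **Selection.** Items outside $A^-=A(n-1,k)\cup A(n,k-1)$ are *eligible*. A selection rule picks a set $U$ of eligible items. Put $A^\circ(n,k)=\operatorname{cl}(A^-\cup U)$.
3. **Group alarm.** A group $\mathcal G\not\subset A^\circ(n,k)$ raises an alarm if
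$$
\operatorname*{med}_{2r<i\le3r}\ \frac1R\sum_{l\le n}\Big\|\sum_{e\in\mathcal G\setminus A^\circ(l,k)}Y_e^i(l)\Big\|>5\sqrt{\nu|\mathcal G|}.
$$
Let $A(n,k)$ be the closure of the union of $A^\circ(n,k)$ and these groups.
4. **Windows.** Client $m$ uses the largest level $0\le j_m\le\log_2n$ with $(m,j_m)\notin A(n,k)$. Let $g^k$ be the $w$-weighted sum of the mean gradients of training stream $k$ over these windows. Put $V_{n,k}=\sum_mb_m/(2^{j_m}\Delta)$.
5. **Update.** With $\eta_k=\min\{1/(4L),\,D/(K^2\sqrt{V_{n,k}})\}$, set
$$
z^k=\Pi_{\mathcal X}(z^{k-1}-k\eta_kg^k),\qquad x^k=(1-\theta_k)x^{k-1}+\theta_kz^k .
$$

The server reports $x^K$ on $[(n+1)\Delta,(n+2)\Delta)$, and reports $x_\circ$ before time $2\Delta$.

**The coalition rule.** This selection rule treats each group separately, in two stages.

(i) Select every eligible $e$ with $\operatorname{med}_{i\le r}\|Y_e^i\|_n>3\sqrt\nu$. For every other eligible $e$, let $Y_e$ be its first copy with $\|Y_e^i\|_n\le3\sqrt\nu$.

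(ii) List the pairs $(U,I)$, where $\emptyset\ne U\subset\mathcal G$ and $I\subset[n]$ is an interval ending at $n$, in a fixed order of nondecreasing $|U|$. Perform the test $(U,I)$ if all members of $U$ are eligible and not yet selected. Using its own coin, the test selects $U$ with probability $\min\{1,e^{\Phi(U,I)}\}$, where

$$
\Phi(U,I)=\frac1\Gamma\sum_{l\in I}\bigg[\Big(\Big\|\sum_{e\in U}Y_e(l)\Big\|^2+\nu|U|\Big)^{1/2}-4\sqrt{\nu|U|}\bigg]-r|U| .
$$

### 4.2 Tracking guarantee

Collect the optimization, timing and startup terms in

$$
\mathrm{Rem}=\frac{4LD^2}{K(K+1)}+CD\Big(\Lambda\bar\gamma\Delta+\frac{G\Delta}T\Big).
$$

**Theorem 4.1 (Adaptive tracking).** Under Section 3 and (2), Algorithm 1 with the coalition rule satisfies, for every drift vector,

$$
\mathrm{AvgErr}_T\le C\Lambda^4\sqrt Q\;D\mathcal A_T+\mathrm{Rem}.
$$

The proof (Appendix A) must handle a circular dependence: the tests determine the windows, the windows determine the queries, and the queries enter later tests on the same samples. Three features resolve it.

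First, a revocation made in round $k$ is never passed to a round $k'<k$, even in later solves. Training stream $k$ therefore stays independent of its queries and windows. Second, the selection data of an item do not affect the queries at which it is tested until it is revoked. Third, the random thresholds keep a stable client from being selected merely because its noise completes a coalition.

The remainder is of lower order for slow drift. If $\gamma$ is scaled by $\varepsilon\to0$, then $\mathcal H_\gamma$ has order $\varepsilon^{1/3}$. Taking $K\asymp\varepsilon^{-1/6}$ makes the optimization term comparable to $D\mathcal H_\gamma$, and makes $\Lambda\bar\gamma\Delta$ of order $\varepsilon^{5/6}$ up to logarithms.

## 5 Is the charge for personal windows necessary?

### 5.1 A lower bound for every drift profile

**The comparison class.** Let $\mathcal R_T^{\rm ad}(a)$ be the minimax risk over all instances whose drift bounds arise by permuting the entries of $a=(a_m)$ within noise classes. The infimum is over randomized causal rules that know $a$ and see each sample on arrival. Only the permutation is hidden from them.

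For class $c$, let $M_c=|\mathcal C_c|$ and $\underline b_c=\min_{m\in\mathcal C_c}b_m$, and sort its drift values as $a_{c,1}\ge a_{c,2}\ge\cdots$. Define

$$
\rho=\max_c\max_{s\le M_c}\max\Big\{\sqrt{M_c\underline b_c/T},\ \ (s^2a_{c,s}\underline b_c)^{1/3},\ \ \min\big[s\sqrt{\underline b_c/T},\,(sM_ca_{c,s}\underline b_c)^{1/3}\big]\Big\}. \tag{3}
$$

**Theorem 5.1 (Adaptive lower bound).** We always have $\mathcal A_T\le4Q\log(eM)\rho$. If $T\ge2/\lambda_{\min}$ and $2\bar\gamma/\lambda_{\min}\le\rho\le G$, then on every domain $\mathcal X$,

$$
\mathcal R_T^{\rm ad}(a)\ge\frac{D\rho}{1280}.
$$

Permuting $a$ within classes changes $\mathcal A_T$ by a factor of at most $\sqrt2$. Under the hypotheses of both theorems, therefore,

$$
\frac{D\mathcal A_T}{CQ\Lambda}\le\mathcal R_T^{\rm ad}(a)\le C\Lambda^4\sqrt Q\,D\mathcal A_T+\mathrm{Rem}. \tag{4}
$$

The third term of (3) is the new one. A client whose weighted gradient moves by much less than $\sqrt{b_m/T}$ cannot be identified, even from the whole horizon. Yet $s$ such clients, moving together, shift the gradient of the objective by $s$ times as much. Appendix B shows that at this amplitude the learner can do essentially no better than pooling the entire class.

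### 5.2 The worst-case price of adaptation

For $0<p\le1$ and $q>0$, the *sparse family* has $M\to\infty$, $s=\lceil M^p\rceil$ and $T=M^q$. Exactly $s$ clients have $a_m=1$, and the others have $a_m=0$. The remaining parameters are

$$
w_m=1/M,\quad\lambda_m=\lambda=M^2T,\quad\sigma_m^2=M^2\lambda,\quad\mathcal X=[-\tfrac12,\tfrac12],\quad L=1,\quad G=M,\quad\tau=0,
$$

with arrivals at the multiples of $1/\lambda$. Thus $b_m=1$ and $Q=1$. Theorem 5.1 applies, and $K=1$, $\Delta\asymp M^{-3/2}$ give $\mathrm{Rem}=O(1)$. This proves the second row of Table 1.

**Corollary 5.2 (The exponent $1/8$).** For every profile and horizon,

$$
\mathcal O_T\le\mathcal A_T\le4Q\log(eM)\,M^{1/8}\,\mathcal O_T .
$$

On the sparse family with $p=5/8$ and $q=1/6$, known drift permits risk $O(M^{5/12})$, whereas $\mathcal R_T^{\rm ad}(a)\ge M^{5/12+1/8}/C$.

On the sparse family, adaptation is free up to logarithms when $s\le\sqrt M$. For larger $s$ it becomes free once $T\ge s^{2/3}$.

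## 6 Choosing the windows in polynomial time

### 6.1 A step-up rule

The coalition rule searches over subsets. The following rule uses one number per item. For $e=(m,j)$ put

$$
\pi_e=\sqrt\nu\,(2^j/R)^{1/4},\qquad\widehat\beta_e=\Big(\operatorname*{med}_{i\le r}\langle Y_e^i,Y_e^{r+i}\rangle_n\Big)_+^{1/2}.
$$

Call a set $U$ of eligible items *feasible* if

$$
\widehat\beta_e\ge2\pi_e+\frac{v_e}{\sqrt{v(\operatorname{cl}(A^-\cup U))}}\qquad\text{for all }e\in U. \tag{5}
$$

Unions of feasible sets are feasible. The *step-up rule* selects the largest one, found by starting from all eligible items and repeatedly deleting violators. Given gradient and projection oracles, Algorithm 1 then runs in time polynomial in $d$ and the number of samples.

**Theorem 6.1 (Efficient adaptation).** Under Section 3 and (2), Algorithm 1 with the step-up rule satisfies, for every memory plan,

$$
\mathrm{AvgErr}_T\le CD\Big[\mathcal B(h)+\Lambda\sum_c\frac{\Xi_c}{\sqrt{\bar h_c}}+\Lambda\sum_{m\in P}\frac{\sqrt{b_m}}{(h_mT)^{1/4}}\Big]+\mathrm{Rem}. \tag{6}
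$$

In particular,

$$
\mathrm{AvgErr}_T\le CD\Big[\mathcal H_\gamma+\Lambda\sqrt Q\,\frac\Xi{\sqrt T}+\Lambda\sum_m\Big(\frac{a_mb_m^2}T\Big)^{1/5}\Big]+\mathrm{Rem}. \tag{7}
$$

No logarithm multiplies $\mathcal H_\gamma$, and stationary clients do not enter the last sum.

### 6.2 The fifth root cannot be improved

**Bipartite planted clique conjecture** (Brennan and Bresler, 2020, Conjecture 2.3). Let $M$ and $n$ be polynomially related, $s_0=o(\sqrt M)$ and $k=o(\sqrt n)$. Consider an $M\times n$ matrix of independent fair bits, with or without a uniformly placed $s_0\times k$ all-ones submatrix. No randomized polynomial-time test distinguishes the two cases with both error probabilities tending to zero.

As usual in such reductions, algorithms may use real arithmetic and Gaussian samples. A polynomial-time tracking rule outputs a piecewise constant trajectory.

**Theorem 6.2 (Computational lower bound).** Assume the conjecture. Fix $0<p\le1/2$, $q>0$ and $\varepsilon>0$. On the sparse family, no randomized polynomial-time rule has

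$$
\mathrm{AvgErr}_T\le M^{-\varepsilon}\,sT^{-1/5}
$$

for all large $M$, all placements of the drifting clients and all admissible paths. This holds already for linear loss and Gaussian samples.

With (7) and Theorem 5.1, this proves the last row of Table 1. For example, take $s=\sqrt M$ and $T=M^{1/3}$. The minimax risk is $M^{1/3+o(1)}$ whether or not the drifting clients are known. For polynomial-time rules that do not know them, the optimal exponent is $1/3+1/10$.

## 7 Conclusion and limitations

The benefit of client-specific memory can be obtained without drift bounds, at a charge of $\sqrt{b_m/T}$ for each personal window. The charge is necessary, and in the worst case it multiplies the error by $M^{1/8}$.

The two sides of (4) differ by powers of $\Lambda$ and $Q$. We do not claim that the remainder is sharp. It depends on the slowest arrival rate and carries logarithms that the known-drift remainder does not. The algorithms need the horizon and the noise bounds, and may store the full history. The optimal polynomial-time rate remains open for general profiles, including $s\gg\sqrt M$.

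## A Proofs for adaptive tracking

Put $N=MKR$. The choice of $r$ gives $e^{-r/8}\le N^{-3}$ and $2re^{-r}\le N^{-20}$. Within a group, $2v_e\le\nu\le C\Lambda^2v_e$. "With high probability" means with probability at least $1-C/R$.

### A.1 Means, noise, and the solver

Let $\mu_{m,j}(n,y)$ be the time average of $w_m\nabla f_m^t(y)$ over $W_j(n)$. A stream has equally many samples in every stride. Hence the expectation of its weighted mean gradient over $W_j(n)$ is within $a_m\Delta$ of $\mu_{m,j}$.

For $e=(m,j)$, put $\delta_e=\mu_{m,j-1}-\mu_{m,j}$ if $n\ge2^j$, and $\delta_e=0$ otherwise. Write $\delta_U=\sum_{e\in U}\delta_e$. For fixed $y$, decompose $Y_e^i=\delta_e^i+Z_e^i$ into its mean and centered noise. The two windows lie in an interval of length at most $2^{j+1}\Delta$, so

$$
\|\delta_e\|,\|\delta_e^i\|\le\alpha_e:=a_m2^{j+1}\Delta,\qquad
\|\delta_e^i-\delta_e\|\le\epsilon_e:=2a_m\Delta,\qquad
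\mathbb E\|Z_e^i\|^2\le3\cdot48rJv_e\le\nu .
$$

A *block* at level $j$ is a set of solves with a common value of $\lfloor n/2^j\rfloor$. Along a deterministic query path, the noises of different items, copies and blocks are independent, because they use disjoint samples.

**Lemma A.1 (Reduction to bias and variance).** For either selection rule,

$$
\mathrm{AvgErr}_T\le\mathrm{Rem}+CD\Big[\frac\Xi{\sqrt T}+\mathbb E\sqrt{v(A(R,K))}+\max_k\mathbb E\frac1R\sum_{n\le R}\big\|\delta_{\mathcal E\setminus A(n,k)}(n,y(n,k))\big\|\Big].
$$

*Proof.* Let $\mathcal F_k$ be generated by all test streams, all coins, and training streams $1,\dots,k$ over the whole horizon. By induction on $k$ and then on $n$, both $y(n,k)$ and $A(n,k)$ are $\mathcal F_{k-1}$-measurable.

Fix $n$ and let $F=F^{n\Delta}$. We can write $g^k=\nabla F(y(n,k))+B_k+Z_k$, where $B_k$ is $\mathcal F_{k-1}$-measurable and $Z_k$ is conditionally centered with second moment at most $8KV_{n,k}$. Since $A(n,k)$ is closed, the levels telescope:

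$$
\sum_m\mu_{m,j_m}=\sum_m\mu_{m,0}-\delta_{\mathcal E\setminus A(n,k)} .
$$

Hence $\|B_k\|\le2\bar\gamma\Delta+\|\delta_{\mathcal E\setminus A(n,k)}\|$. For each client, either $(m,j_m+1)\in A(n,k)$ or $2^{j_m}>n/2$. Thus

$$
V_{n,k}\le2v(A(R,K))+2\Xi^2/(n\Delta).
$$

Let $x^\star$ minimize $F$. Put $E_k=F(x^k)-F(x^\star)$ and $d_k=\|z^k-x^\star\|^2$. Smoothness, convexity and the projection inequality give

$$
E_k\le(1-\theta_k)E_{k-1}+\theta_k\langle\nabla F(y(n,k)),z^k-x^\star\rangle+\tfrac12L\theta_k^2\|z^k-z^{k-1}\|^2,
$$

$$
2k\eta_k\langle g^k,z^k-x^\star\rangle\le d_{k-1}-d_k-\|z^k-z^{k-1}\|^2 .
$$

Use $L\theta_kk\eta_k\le1/2$ and apply Young's inequality to $\langle Z_k,z^k-z^{k-1}\rangle$. This yields

$$
\tfrac{k(k+1)}2E_k\le\tfrac{(k-1)k}2E_{k-1}+\frac{d_{k-1}-d_k}{2\eta_k}+k^2\eta_k\|Z_k\|^2+kD\|B_k\|-k\langle Z_k,z^{k-1}-x^\star\rangle .
$$

The stepsizes are predictable and nonincreasing, so the distance terms sum to at most $D^2/(2\eta_K)$. The last term has mean zero. Therefore

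$$
\mathbb EE_K\le\frac{4LD^2}{K(K+1)}+17D\,\mathbb E\sqrt{V_{n,K}}+D\sum_k\frac{2k}{K(K+1)}\mathbb E\|B_k\| .
$$

The reporting lag adds at most $2D\bar\gamma\Delta$, and the initial interval adds at most $2GD\Delta/T$. Average over $n$ and use $\sum_{n\le R}n^{-1/2}\le2\sqrt R$. ∎

### A.2 Reusing the test streams

For a set $U$ of items, the *$U$-deleted run* uses the same data and coins but treats the items of $U$ as ineligible in Step 2. It never reads their copies $1,\dots,2r$. The *$\mathcal G$-muted run* omits the alarm of $\mathcal G$ and never reads copies $2r+1,\dots,3r$ of its items.

**Lemma A.2 (Deletion).** If all items of $U$ are eligible at $(n,k)$ in the true run, then the true and $U$-deleted runs have the same set $A^-$ at $(n,k)$ and the same queries $y(l,k)$, $l\le n$.

If $\mathcal G\not\subset A^\circ(n,k)$ in the true run, then the true and $\mathcal G$-muted runs have the same $y(l,k)$ and $A^\circ(l,k)$, $l\le n$.

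*Proof.* Making unselected items ineligible does not change the output of either rule. For the coalition rule it only skips tests that selected nothing. For the step-up rule the largest feasible set remains feasible and remains largest.

Order index pairs coordinatewise. Every $(l,k')<(n,k)$ satisfies $A(l,k')\subset A(n-1,k)\cup A(n,k-1)$. So no item of $U$ was selected at such a pair. In the second case, likewise, $\mathcal G$ raised no alarm there. The query at a pair depends only on training data and smaller pairs. The sets computed there depend only on that query, test data, coins and smaller pairs. Induction over the order proves both claims. ∎

Conditionally on everything that a modified run may read, its query path is deterministic and the unread copies keep their original laws.

We use this through a *majority argument*. Suppose that, along the modified path, each of $r$ independent copies or pairs of copies is "good" with probability at least $3/4$. By Hoeffding's inequality, a majority is good except with probability $e^{-r/8}\le N^{-3}$. A majority contains a member at or above the median and a member at or below it. There are at most $2MJRK$ choices of an item or group and a pair $(n,k)$, so with high probability this holds for all of them. Lemma A.2 transfers the conclusion to every test made in the true run.

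For a set $S$ of items define

$$
\beta_k(S)=\frac1R\sum_{n\le R}\big\|\delta_{S\setminus A^\circ(n,k)}(n,y(n,k))\big\| .
$$

This is subadditive over disjoint sets and is at most $\alpha(S)$. For fixed $k$, let $n_e$ be the last $n$ with $e\notin A^\circ(n,k)$, or zero if there is none. By Cauchy–Schwarz, $\beta_k(\{e\})\le\|\delta_e\|_{n_e}$.

**Lemma A.3 (Group alarms).** With high probability, for all $\mathcal G$ and $k$,

$$
\frac1R\sum_{n\le R}\|\delta_{\mathcal G\setminus A(n,k)}(n)\|\le\min\big\{\beta_k(\mathcal G),\ 9\sqrt{\nu|\mathcal G|}+\epsilon(\mathcal G)\big\}.
$$

On the same event, an alarm of $\mathcal G$ in round $k$ implies $\sqrt{v(\mathcal G)}\le\beta_k(\mathcal G)+\epsilon(\mathcal G)$.

*Proof.* Call copy $i$ good if its statistic in Step 3, with $Z$ in place of $Y$, is at most $4\sqrt{\nu|\mathcal G|}$. In the muted run this has probability at least $3/4$ by Markov's inequality. By the majority argument, each computed median is within $4\sqrt{\nu|\mathcal G|}+\epsilon(\mathcal G)$ of $R^{-1}\sum_{l\le n}\|\delta_{\mathcal G\setminus A^\circ(l,k)}(l)\|$. This proves the second claim.

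Step 3 adds only whole groups, so $\mathcal G\setminus A(n,k)$ is either empty or equal to $\mathcal G\setminus A^\circ(n,k)$. This gives the bound $\beta_k(\mathcal G)$. For the other bound, use the absence of an alarm at the last $n$ for which this set is nonempty. ∎

### A.3 The coalition rule

The next lemma obtains an exponential bound from second moments.

**Lemma A.4.** Fix a deterministic path, a copy $Z=Z_e^i$ at level $j$, and $I\subset[n]$. Let $\psi_l$ be 1-Lipschitz functions vanishing at zero, and put $X=\Gamma^{-1}\sum_{l\in I}\psi_l(Z(l))$. Then

$$
\mathbb E\big[e^{X-\mathbb EX}\,\mathbf 1\{\|Z\|_n\le10\sqrt\nu\}\big]\le2 .
$$

*Proof.* Split $X$ into independent block sums $X_B$. Blocks have at most $2^j$ elements, so $\sum_B\mathbb EX_B^2\le R2^j\nu/\Gamma^2=1/100$. On the stated event, Cauchy–Schwarz gives $X_B\le\sqrt{2^jR}\,\|Z\|_n/\Gamma\le1$. Since $e^{\min(x,1)}\le1+x+x^2$ for all real $x$,

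$$
\mathbb E\big[e^X\mathbf 1\{\|Z\|_n\le10\sqrt\nu\}\big]\le\prod_B(1+\mathbb EX_B+\mathbb EX_B^2)\le e^{\mathbb EX+1/100}.\qquad∎
$$

**Lemma A.5.** For the coalition rule, the following hold with high probability.

(a) Every selected item satisfies $v_e\le\alpha_e\sqrt{v(A(R,K))}$.

(b) For every $k$ and every subset $S$ of a group,

$$
\beta_k(S)\le C\Lambda\sqrt{v(S)}+C\Lambda^3\sum_{(m,j)\in S}\sqrt{b_m/T}+6\epsilon(S).
$$

*Proof. Step 1: stage (i).* Call a copy good if $\|Z_e^i\|_n\le2\sqrt\nu$, and apply the majority argument in the $\{e\}$-deleted run. If stage (i) selects $e$, then $\alpha_e>\sqrt\nu\ge\sqrt{v_e}$, which gives (a) for this item.

If $e$ is eligible and stage (i) does not select it, some copy has $\|\delta_e^i\|_n\le5\sqrt\nu$. Hence

$$
\|\delta_e\|_n\le5\sqrt\nu+\epsilon_e. \tag{8}
$$

If also $\epsilon_e\le\sqrt\nu$, the mean of the chosen copy $Y_e$ has norm at most $7\sqrt\nu$. Its noise then has norm at most $10\sqrt\nu$.

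*Step 2: stable items are not selected.* Call $e\in U$ a *passenger* of $U$ if $\alpha_e\le\sqrt{\nu/|U|}$. A selected non-passenger satisfies (a), because $v(U)\ge|U|v_e/2$ and $\nu\ge2v_e$. We show that, with high probability, no passenger is selected.

Fix $e$ and $(n,k)$. Condition on everything except copies $1,\dots,2r$ of $e$ and the coins of tests containing $e$. This fixes the $\{e\}$-deleted run. Suppose that the true run selects $e$ as a passenger through the test $(U,I)$. Put $u=|U|$ and $U'=U\setminus\{e\}$.

By Lemma A.2, the two runs agree on all tests without $e$ up to this moment. If $U'\ne\emptyset$, the smaller test $(U',I)$ was performed earlier and selected nothing. So it is performed in the deleted run, where its selection probability is exactly $e^{\Phi(U',I)}<1$. Set $\Phi(\emptyset,I)=0$.

Let $z_l=\sum_{e'\in U'}Y_{e'}(l)$, computed in the deleted run. Put

$$
\phi(z)=(\|z\|^2+\nu u)^{1/2},\qquad\omega=\sqrt\nu(\sqrt u-\sqrt{u-1}).
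$$

The passenger condition gives $\alpha_e\le2\omega$. For each copy $i$, Jensen's inequality gives

$$
\mathbb E\phi(z_l+Z_e^i(l))\le(\|z_l\|^2+\nu(u+1))^{1/2}\le(\|z_l\|^2+\nu(u-1))^{1/2}+2\omega .
$$

The function $\phi$ is 1-Lipschitz, so the mean $\delta_e^i$ adds at most another $2\omega$. Meanwhile the subtracted term $4\sqrt{\nu|U|}$ grows by $4\omega$ when $e$ is added. If copy $i$ is the chosen one, it follows that

$$
\Phi(U,I)\le\Phi(U',I)-r+X^i-\mathbb EX^i,\qquad X^i=\frac1\Gamma\sum_{l\in I}\big[\phi(z_l+Z_e^i(l))-\phi(z_l)\big].
$$

The chosen copy has $\|Z_e^i\|_n\le3\sqrt\nu+\alpha_e\le4\sqrt\nu$. Summing Lemma A.4 over $i\le r$ bounds the conditional probability of this selection by $2re^{-r}e^{\Phi(U',I)}$.

Now sum over $(U,I)$ and remove the conditioning. The terms with $U'=\emptyset$ contribute at most $R$ to $\sum e^{\Phi(U',I)}$. The others are selection probabilities of tests performed in the deleted run at $(n,k)$ in one group. Their expected sum is at most the expected number of successful tests, which is at most $M$.

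The probability is thus at most $(M+R)N^{-20}$. A union bound over $e,n,k$ proves (a).

*Step 3: surviving coalitions have small bias.* Consider a subset $U$ of a group with $\epsilon_e\le\sqrt\nu$ for all $e\in U$. Let $I$ be an interval ending at $n$. We claim that, with high probability and simultaneously for all such choices, $U\cap A^\circ(n,k)=\emptyset$ implies

$$
\sum_{l\in I}\|\delta_U(l)\|\le|I|\big(4\sqrt{\nu|U|}+\epsilon(U)\big)+2r\Gamma|U|. \tag{9}
$$

Condition on the inputs of the $U$-deleted run, and suppose (9) fails along its path. Choose unit vectors $u_l$ with $\langle u_l,\delta_U(l)\rangle=\|\delta_U(l)\|$. Put $X_e^i=-\Gamma^{-1}\sum_{l\in I}\langle u_l,Z_e^i(l)\rangle$, which has mean zero.

If $U\cap A^\circ(n,k)=\emptyset$, the true run follows the same path and performs the test $(U,I)$ without selecting. Writing $i_e$ for the chosen copies, we get

$$
0>\Phi(U,I)\ge r|U|-\sum_{e\in U}X_e^{i_e}.
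$$

On the event of Step 1, all chosen copies have noise norm at most $10\sqrt\nu$. By Lemma A.4, independence across items and Markov's inequality, copies with both properties exist with probability at most $(2re^{-r})^{|U|}\le N^{-20|U|}$. There are at most $JM^uR^2K$ triples $(U,I,k)$ with $|U|=u$. A union bound proves the claim.

*Step 4: items revoked at different times.* By (8), an item with $\epsilon_e>\sqrt\nu$ has $\beta_k(\{e\})\le6\epsilon_e$. Remove these items from $S$. Number the remaining $s$ items in nonincreasing order of $n_e$. At solve $n$, those outside $A^\circ(n,k)$ form a prefix $\{1,\dots,s(n)\}$, and $s(n)$ is nonincreasing.

As in the Rademacher–Menshov argument, the binary expansion of $s(n)$ splits this prefix into dyadic sets, at most one of each size. The set $U=(p2^{q+1},p2^{q+1}+2^q]$ occurs exactly when

$$
p2^{q+1}+2^q\le s(n)<(p+1)2^{q+1}.
$$

Hence it occurs on an interval $I_U$ of solves, and (9) applies to $(U,I_U)$. Among the sets of one size, $\sum|I_U|\le R$ and $\sum|U|\le s$. Summing (9) and dividing by $R$ bounds the contribution of these items by

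$$
4\sqrt\nu\sum_{2^q\le s}2^{q/2}+(1+\log_2M)\frac{2r\Gamma s}R
$$

plus the sum of their $\epsilon_e$. Finally, $\sqrt{\nu s}\le C\Lambda\sqrt{v(S)}$, and $\Gamma/R\le C\Lambda\sqrt{b_m/T}$ for every client of the class. This proves (b). ∎

### A.4 The step-up rule

**Lemma A.6.** For the step-up rule, with high probability, statement (a) of Lemma A.5 holds, and for all $k$ and $S\subset\mathcal E$,

$$
\sum_{e\in S}\beta_k(\{e\})\le2\sqrt{v(S)}+6\pi(S)+4\epsilon(S).
$$

*Proof.* Along a deterministic path, $\langle Y_e^i,Y_e^{r+i}\rangle_n$ has mean $\langle\delta_e^i,\delta_e^{r+i}\rangle_n$. Its three noise terms are uncorrelated. Independence of blocks and Cauchy–Schwarz within each block bound its variance by

$$
\frac{2^j\nu}R\big(\|\delta_e^i\|_n^2+\|\delta_e^{r+i}\|_n^2+\nu\big)\le\pi_e^2\big(\|\delta_e^i\|_n^2+\|\delta_e^{r+i}\|_n^2\big)+\pi_e^4 .
$$

Call the pair good if it is within two standard deviations of its mean. Write $x=\|\delta_e\|_n$ and $z=\pi_e+\epsilon_e$. A good pair has value at most $(\alpha_e+2\pi_e)^2$ and at least $x^2-3xz-2z^2$. The latter is at least $(x-4z)^2$ when $x\ge4z$. By the majority argument, whenever $e$ is eligible,

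$$
\|\delta_e\|_n-4(\pi_e+\epsilon_e)\le\widehat\beta_e\le\alpha_e+2\pi_e. \tag{10}
$$

The upper bound and (5) give (a).

For the second claim, discard items with $n_e=0$. Let $U$ consist of the items of $S$ with the largest value of $n_e$, say $n$. All other items of $S$ lie in $A^\circ(n,k)$.

Adding $U$ to the set selected at $(n,k)$ destroys feasibility, although the selected items still satisfy (5). So some $e\in U$ has, at solve $n=n_e$,

$$
\widehat\beta_e<2\pi_e+\frac{v_e}{\sqrt{v(S)}}\le2\pi_e+2\Big(\sqrt{v(S)}-\sqrt{v(S\setminus\{e\})}\Big).
$$

Apply the lower bound in (10), remove $e$ from $S$, and repeat. The square roots telescope. ∎

### A.5 Proof of Theorems 4.1 and 6.1

We bound the two expectations in Lemma A.1. Their integrands never exceed $\Xi/\sqrt\Delta$ and $\alpha(\mathcal E)\le4\bar\gamma T$, respectively. Failure events of probability $C/R$ therefore contribute at most $C(\Xi/\sqrt T+\bar\gamma\Delta)$. From now on, assume the conclusions of the preceding lemmas.

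*Step 1: the comparator.* Fix a memory plan and let $S=\{(m,j)\in\mathcal E:2^j\Delta>h_m\}$. Geometric sums give

$$
v(S)\le2\sum_m\frac{b_m}{h_m},\qquad\alpha(\mathcal E\setminus S)\le4\sum_ma_mh_m .
$$

Also $\epsilon(\mathcal E)=2J\bar\gamma\Delta$ and $\Xi/\sqrt T\le\mathcal B(h)$.

Call $\mathcal C_c\times\{j\}$ *long* if $2^j\Delta>\bar h_c$, and *short* otherwise. Long groups lie in $S$. The part $S_0$ of $S$ in short groups involves only clients in $P$. Put

$$
\Sigma_1=\max_k\sum_{\mathcal G\text{ short}}\beta_k(\mathcal G),\qquad\Sigma_2=\Big(\sum_{\mathcal G\text{ short}}\max_k\beta_k(\mathcal G)^2\Big)^{1/2}.
$$

*Step 2: bias.* Apply Lemma A.3, using its first bound on short groups and its second on long groups. The sum over long levels is geometric, so for every $k$,

$$
\frac1R\sum_n\|\delta_{\mathcal E\setminus A(n,k)}(n)\|\le\Sigma_1+C\Lambda\sum_c\frac{\Xi_c}{\sqrt{\bar h_c}}+\epsilon(\mathcal E).
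$$

*Step 3: variance.* The set $A=A(R,K)$ is the closure of all selected items and all groups that raised an alarm. Closure at most doubles $v$. Statement (a) and Lemma A.3 give

$$
v(A)\le2\Big[v(S)+\alpha(\mathcal E\setminus S)\sqrt{v(A)}+(\Sigma_2+\epsilon(\mathcal E))^2\Big].
$$

Hence $\sqrt{v(A)}\le C(\mathcal B(h)+\Sigma_2+\epsilon(\mathcal E))$.

*Step 4: the coalition rule.* Use $\beta_k(\mathcal G)\le\alpha(\mathcal G\setminus S)+\beta_k(\mathcal G\cap S)$ and Lemma A.5(b). There are at most $QJ$ groups and $J$ items per client. Therefore

$$
\Sigma_1,\Sigma_2\le C\Big[\Lambda\sqrt{QJ}\,\mathcal B(h)+\Lambda^3J\sum_{m\in P}\sqrt{b_m/T}+\epsilon(\mathcal E)\Big].
$$

Moreover $\sum_c\Xi_c/\sqrt{\bar h_c}\le\sqrt Q\,\mathcal B(h)$ and $J\le2\Lambda$. Taking the infimum over plans proves Theorem 4.1.

*Step 5: the step-up rule.* To bound $\Sigma_1$, apply Lemma A.6 to $S_0$. To bound $\Sigma_2$, apply it to each $S_0\cap\mathcal G$ and use the triangle inequality in $\ell_2$. Both give

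$$
\Sigma_1,\Sigma_2\le\alpha(\mathcal E\setminus S)+2\sqrt{v(S)}+6\pi(S_0)+4\epsilon(\mathcal E).
$$

Since $\pi_{(m,j)}\le C\Lambda\sqrt{b_m}\,(2^j\Delta T)^{-1/4}$, a geometric sum bounds $\pi(S_0)$ by $C\Lambda\sum_{m\in P}\sqrt{b_m}(h_mT)^{-1/4}$. This proves (6).

For (7), take all $\bar h_c=T$. Put $h_m=T$ if $a_m=0$, and otherwise

$$
h_m=\min\Big\{T,\ \max\Big[\sqrt{b_m/(a_m\mathcal H_\gamma)},\ \big(b_m^2/(a_m^4T)\big)^{1/5}\Big]\Big\}.
$$

Then $\mathcal B(h)\le2\mathcal H_\gamma+\Xi/\sqrt T+\sum_m(a_mb_m^2/T)^{1/5}$. Each $m\in P$ has $\sqrt{b_m}(h_mT)^{-1/4}\le(a_mb_m^2/T)^{1/5}$. ∎

## B Lower bounds with hidden drifting clients

### B.1 Proof of Theorem 5.1

**Comparison of $\mathcal A_T$ and $\rho$.** In class $c$ write $b=\underline b_c$ and take $\bar h_c=M_cb/\rho^2\le T$. Give the client of rank $s$ the length $sb/\rho^2$ if $s\sqrt{b/T}\le\rho$, and the default length otherwise.

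By the second or third term of (3), respectively, this client has $a_mh_m\le\rho/s$. In both cases $b_m/h_m\le2\rho^2/s$. The personal charges of the class total at most $\sqrt2\rho$. Summing over ranks and classes gives $\mathcal A_T\le4Q\log(eM)\rho$.

**The instances.** Choose coordinates so that a diameter of $\mathcal X$ joins $\pm(D/2,0,\dots,0)$. Then $x_1$ ranges over $[-D/2,D/2]$. Take $\ell(x;\xi)=\xi x_1$ and $\xi\sim\mathcal N(\vartheta_m(t)/w_m,\sigma_m^2)$. The objective is $\Theta(t)x_1$ with $\Theta=\sum_m\vartheta_m$. The drift condition says that $\vartheta_m$ is $a_m$-Lipschitz.

Fix a class and a rank $s$ attaining (3), and write $b=\underline b_c$. Clients outside the class have mean zero. We use two facts.

First, suppose $|\vartheta_m|\le\mu$ on an interval of length $h\ge2/\lambda_{\min}$. After division by $\sigma_m$, the samples in that interval have a mean vector of squared norm at most $2h\mu^2/b$.

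Second, suppose two priors force $\Theta(t)\ge\zeta$ and $\Theta(t)\le-\zeta$, and their data laws are within total variation $1/2$. The gaps are at least $\zeta(D/2+x_1)$ and $\zeta(D/2-x_1)$. The average of the two expected gaps is therefore at least $D\zeta/4$.

**The stationary term.** Give all clients of the class the same constant mean $\pm\frac14\sqrt{b/(M_cT)}$. The standardized mean vector $g$ of all the data has $\|g\|^2\le1/8$. Pinsker's inequality bounds the total variation by $\|g\|\le1/2$. Thus

$$
\mathcal R_T^{\rm ad}(a)\ge\frac D{16}\sqrt{M_cb/T}.
$$

This suffices if $\rho$ equals the first term of (3). It also suffices if $\rho$ equals the third term with $s<40$, since then $\rho\le\sqrt{40M_cb/T}$.

**Moving instances.** Put $M'=s$ if $\rho$ equals the second term, and $M'=M_c$ in the remaining case. Let

$$
h=M'b/\rho^2,\qquad\mu=\rho/(20s).
$$

Then $h\le T$. In both cases $\rho^3\le sM'a_{c,s}b$, so $\rho/s\le a_{c,s}h$. In particular $h\ge\rho/\bar\gamma\ge2/\lambda_{\min}$.

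Form $\lfloor T/h\rfloor$ consecutive blocks of length $h$, with independent uniform signs $\varsigma_i$. Let $\operatorname{tri}_i$ be the tent function of height one on block $i$. Clients in a set $S\subset\mathcal C_c$ have

$$
\vartheta_m=\mu\sum_i\varsigma_i\operatorname{tri}_i ,
$$

and the others have mean zero. The slope is $2\mu/h\le a_{c,s}$. Whenever $|S|\le s$, we have $|\Theta|\le G$, and the instance is admissible for some permutation of $a$.

Fix two sign vectors that differ in one block. We show that their data laws are within total variation $1/2$.

**The second term.** Take a fixed $S$ of size $s$. The standardized mean in that block has squared norm at most $2sh\mu^2/b=1/200$, and Pinsker's inequality applies.

**The third term.** Include each client of the class in $S$ independently with probability $p_0=s/(2M_c)$. Given the signs, the clients are independent. The standardized data of one client have density $(1-p_0)\varphi_0+p_0\varphi_g$, where $\varphi_g$ is the standard Gaussian density centered at $g$.

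Let $g,g'$ be the centers for the two sign vectors. Since $\rho\le s\sqrt{b/T}$,

$$
\|g\|^2=\|g'\|^2\le\frac{2T\mu^2}b\le\frac1{200},\qquad\|g\|^2-\langle g,g'\rangle\le\frac{4h\mu^2}b .
$$

The $\chi^2$ divergence between the two mixtures is at most

$$
\frac{p_0^2}{1-p_0}\int\frac{(\varphi_g-\varphi_{g'})^2}{\varphi_0}=\frac{2p_0^2}{1-p_0}\big(e^{\|g\|^2}-e^{\langle g,g'\rangle}\big)\le\frac{17p_0^2h\mu^2}b .
$$

Summing over the $M_c$ clients bounds the Kullback–Leibler divergence by $17/1600$. The total variation is below $1/10$.

Now condition the prior on $s/4\le|S|\le s$. By Chebyshev's inequality, this removes probability at most $8/s\le1/5$. The conditioned laws are within total variation $1/10+2/5=1/2$.

**The time average.** In both cases, on block $i$ the coefficient $\Theta(t)$ has sign $\varsigma_i$ and size at least $\rho\operatorname{tri}_i(t)/80$. The Bayes gap is therefore at least $D\rho\operatorname{tri}_i(t)/320$. The blocks cover at least half of $[0,T]$, and each tent has mean $1/2$. The Bayes risk is at least $D\rho/1280$. ∎

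### B.2 Proof of Corollary 5.2

By (1), the first two terms of (3) are at most $\mathcal O_T$. For the third, use $\min\{x,y\}\le x^{1/4}y^{3/4}$:

$$
\min\big[s\sqrt{b/T},\,(sM_ca_{c,s}b)^{1/3}\big]\le M_c^{1/8}\Big(\sqrt{M_cb/T}\Big)^{1/4}\Big((s^2a_{c,s}b)^{1/3}\Big)^{3/4}.
$$

Hence $\rho\le M^{1/8}\mathcal O_T$, and Theorem 5.1 gives the first claim.

For $p=5/8$ and $q=1/6$, both $s^{2/3}$ and $\sqrt{M/T}$ have order $M^{5/12}$. Corollary 4.2 of Dorn et al. (2026) gives known-drift risk $O(\mathcal H_\gamma+\Xi/\sqrt T+1)$ on this family. Both $s/\sqrt T$ and $(sM)^{1/3}$ have order $M^{13/24}$, so Theorem 5.1 gives the lower bound. ∎

## C Proof of the computational lower bound

Suppose a rule as in Theorem 6.2 exists. Fix $0<\zeta<\min\{\varepsilon/2,p,q/4\}$ and put

$$
n=\lceil T^{6/5}M^\zeta\rceil,\qquad h=T/n,\qquad k=\lfloor nh^3\rfloor,\qquad s_0=\lfloor sM^{-\zeta}\rfloor,\qquad\mu=1/\log M .
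$$

Then $h\asymp T^{-1/5}M^{-\zeta}$, and $k\asymp T^{3/5}M^{-2\zeta}$ grows polynomially. Also $k=o(\sqrt n)$ and $s_0=o(\sqrt M)$. We construct a test for a planted $s_0\times k$ submatrix in an $M\times n$ bit matrix.

**Step 1: Gaussian entries.** Let $\varphi$ be the standard normal density. Let $\widetilde\varphi$ be the density of $\mathcal N(\mu,1)$ conditioned to be at most $1/(2\mu)$. For large $M$,

$$
\widetilde\varphi\le(1+o(1))e^{1/2}\varphi\le2\varphi .
$$

Replace each one by a draw from $\widetilde\varphi$ and each zero by a draw from $2\varphi-\widetilde\varphi$, using rejection sampling. A fair bit becomes exactly standard normal. The planted entries are jointly within total variation $s_0k\,e^{-\Omega(\log^2M)}=o(1)$ of independent $\mathcal N(\mu,1)$ variables. We may therefore treat them as having that law. Call the resulting matrix $X$.

**Step 2: rotation and splitting.** Draw a Haar orthogonal $n\times n$ matrix $O$ and a standard Gaussian matrix $W$. Put $X^\pm=(XO\pm W)/\sqrt2$.

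Given $O$ and the planted sets, these are independent Gaussian matrices with independent unit-variance entries. Under the null they are centered. Under the alternative each planted row has mean $\mu\sqrt{k/2}\,g$, where $g$ is uniform on the unit sphere, and the other rows are centered. With probability tending to one,

$$
\|g\|_\infty\le3\sqrt{(\log n)/n},\qquad\|g\|_1\ge0.7\sqrt n. \tag{11}
$$

**Step 3: client streams.** Divide $(0,T]$ into $n$ blocks of length $h$. Let $\psi_i$ list the values of $\operatorname{tri}_i$ at the arrival times in block $i$. Since $\lambda h\to\infty$, we have $\|\psi_i\|^2=(1+o(1))\lambda h/3$ uniformly in $i$.

In block $i$, give client $m$ the sample vector

$$
\sigma_m\big(X_{mi}^+\,\psi_i/\|\psi_i\|+W'_{mi}\big),
$$

where $W'_{mi}$ is an independent standard Gaussian vector in $\psi_i^\perp$. Conditionally on $O$ and the planted sets, this is a linear Gaussian instance of the form used in Appendix B. Planted clients have $\vartheta_m=\sum_i\kappa_i\operatorname{tri}_i$, with

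$$
\kappa_i=\frac{\mu\sqrt{k\lambda/2}}{\|\psi_i\|}\,g_i=(1+o(1))\sqrt{3n/2}\;\mu h\,g_i .
$$

All other clients have mean zero. On (11), the slopes $2|\kappa_i|/h$ are $o(1)$ and $|\Theta|\le M$. The instance therefore belongs to the sparse family.

**Step 4: tracking reveals the direction.** Run the rule on these streams and put

$$
u_i=-\frac4h\int\operatorname{tri}_i(t)\,x_t\,dt\in[-1,1].
$$

Under the alternative, its realized average gap is

$$
\frac1T\int_0^T\Big(\frac{|\Theta|}2+\Theta x_t\Big)dt=\frac{s_0}{4n}\sum_i(|\kappa_i|-u_i\kappa_i)\ \ge\ \frac{s_0\mu h}{C\sqrt n}\big(\|g\|_1-\langle u,g\rangle\big).
$$

Here $s_0\mu h\asymp\mu M^{-2\zeta}sT^{-1/5}$. Since $2\zeta<\varepsilon$, the assumed risk is $o(s_0\mu h)$. Markov's inequality and (11) give $\langle u,g\rangle\ge\sqrt n/2$ with probability tending to one.

**Step 5: the test.** Declare a planted submatrix if some row of $X^-$ satisfies $\langle u,X_m^-\rangle>2\sqrt{n\log M}$.

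Given $O$ and the planted sets, $u$ is independent of $X^-$, and $\|u\|^2\le n$. Under the null, a Gaussian tail bound gives error probability at most $1/M$. Under the alternative, on the event of Step 4, a planted row's statistic has mean at least $\mu\sqrt{kn/8}$ and variance at most $n$. Since $k$ grows polynomially, it exceeds the threshold with probability tending to one.

The test runs in polynomial time and both of its error probabilities vanish. This contradicts the conjecture. ∎
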